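# On Missing Mass Variance: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The missing mass is the total probability of the symbols that a sample fails to reveal. Skorski (2021) described its largest variance, for all sample and alphabet sizes, through a program in two variables, obtained by a long non-linear programming argument.

We obtain this reduction in three lines from Jensen's inequality. We also show that the variance theorem is false as printed, because the variance formula being optimized is wrong at leading order. We prove the corrected theorem with the same range of parameters, error term and form of extremal distribution. For large alphabets the constant is $0.161\ldots$ rather than $0.477\ldots$

## I. Introduction

### A. Background

Draw $n\ge1$ independent symbols from a distribution $p=(p_s)$ on a countable alphabet $S$ of size $m$, where $2\le m\le\infty$. Let $\xi_s$ indicate that $s$ is never drawn. The missing mass is

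$$M_0=\sum_s p_s\xi_s,$$

and we ask for $\sup_p\mathbf{Var}[M_0]$ as a function of $n$ and $m$.

Throughout, $b=m/n$ and $x_s=np_s$. Sums run over the symbols with $p_s>0$. The constants in $O(\cdot)$ are absolute: they do not depend on $n$, $m$ or $p$.

### B. Related Work

The closest work is [1]. Its main result, Theorem 2, asserts that the largest variance is $\alpha/n+O(n^{-2})$, where

$$\alpha=\max\{\,wc^2e^{-c}-w^2c^2e^{-2c}\;:\;0\le w\le1,\ w\le bc\,\},\tag{1}$$

and that a mixture of a uniform distribution and a point mass is extremal. **This value is incorrect** (Proposition 1), so the statement must be repaired before it can be proved. The parameters $(w,c)$, their constraints and the form of the extremal mixture survive, and we take them from [1].

The argument of [1] uses the Karush–Kuhn–Tucker (KKT) conditions and root counting to reach mixtures of four uniform distributions. It then relaxes integrality, proves that the relaxation has a maximizer, and applies the KKT conditions again, with an analysis of double tangents. The companion paper [2] treats the Good–Turing risk in the same way. We know of no other proof of the reduction, and of no earlier correction.

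Without an alphabet constraint, the Good–Turing risk is studied in [3], [4], [5]. In particular, [5] bounds a Poisson version of it by a single pointwise maximization. Uniform distributions with one extra atom already appear in [6], as maximizers of the expected missing mass.

### C. Summary of Contribution

- A direct reduction to two variables. To every distribution we assign an explicit feasible pair $(w,c)$ whose value is at least as large. This needs no multipliers, no root counting and no separate treatment of infinite alphabets.
- The corrected variance theorem, for all $n$ and $m$. The same proof also solves the optimization problem posed in [1], whose value is indeed given by (1).
- A short disproof of the printed variance theorem, valid for every ratio $m/n$.

The proofs use only calculus and Jensen's inequality.

## II. Results

### A. Variance Estimation

For a function $\varphi$, put

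$$F_\varphi(p)=\sum_s p_sx_se^{-x_s}\varphi(x_s)-\Big(\sum_s p_sx_se^{-x_s}\Big)^2 .\tag{2}$$

**Theorem 1 (Variance Formula).** *Let $\varphi(x)=1-e^{-x}$. For every distribution $p$,*

$$\mathbf{Var}[M_0]=\frac{F_\varphi(p)}{n}+O(n^{-2}).$$

For the uniform distribution on $n/c$ symbols, the leading term is $ce^{-c}\big(1-(1+c)e^{-c}\big)/n$. This agrees with the classical variance of the number of empty boxes [7].

**Remark 1.** Corollary 1 of [1] is the same formula with $\varphi(x)=x$. The discrepancy arises in equation (14) there, where $1-(1-p_s)^n$ is replaced by $np_s$. The resulting remainder, $O\big(n^2\sum_sp_s^4(1-p_s)^n\big)$, is counted as $O(n^{-2})$ but is only $O(n^{-1})$.

### B. Extreme Variance

We state the main theorem for both choices of $\varphi$, so that it covers the true variance as well as the expression optimized in [1].

**Theorem 2.** *Let $\varphi(x)=1-e^{-x}$ or $\varphi(x)=x$. Consider the program*

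$$\begin{aligned}\max_{w,\,c\,\ge\,0}\quad&\alpha(w,c)=wce^{-c}\varphi(c)-w^2c^2e^{-2c}\\ \text{s.t.}\quad&w\le1,\qquad w\le bc,\end{aligned}\tag{3}$$

*where the last constraint is omitted if $m=\infty$. Let $\alpha$ be its value and $(w,c)$ any maximizer. Let $p^*$ spread mass $w$ uniformly over $k=\min\{\lceil wn/c\rceil,m-1\}$ symbols and put mass $1-w$ on one further symbol. Then*

$$\alpha-O(n^{-1})\le F_\varphi(p^*)\le\sup_pF_\varphi(p)\le\alpha.\tag{4}$$

*In particular, for $\varphi(x)=1-e^{-x}$,*

$$\sup_p\mathbf{Var}[M_0]=\frac{\alpha}{n}+O(n^{-2}),\tag{5}$$

*and $p^*$ achieves this value up to $O(n^{-2})$.*

For $\varphi(x)=x$, the program (3) is exactly (1). For the true variance, the constant is computed as follows.

**Corollary 1.** *Let $\varphi(x)=1-e^{-x}$, and let $c^*=1.9375\ldots$ be the unique positive root of $(c-1)e^c=2c^2-1$. Then*

$$\alpha=\begin{cases}c^*e^{-c^*}\big(1-(1+c^*)e^{-c^*}\big)=0.161\ldots,& b\ge1/c^*,\\[4pt] \displaystyle\max_{0<c\le1/b}\big[bc^2e^{-c}(1-e^{-c})-b^2c^4e^{-2c}\big],& b<1/c^*.\end{cases}$$

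*The maximum is attained at $(1,c^*)$ in the first case, and with $w=bc$ in the second.*

The next bound is proved independently of the results above.

**Proposition 1 (Failure of the Printed Value).** *Let $\alpha$ be given by (1). For every distribution $p$,*

$$\mathbf{Var}[M_0]\le\frac{\alpha}{n}-\frac{\min\{n,2m\}}{10\,n^2}.$$

Thus (5), with $\alpha$ taken from (1), fails whenever both $m$ and $n$ tend to infinity, and also for $m=\infty$.

### C. Application: Limits of Missing Mass Concentration

Suppose that $\log\mathbf E\,e^{\lambda(M_0-\mathbf EM_0)}\le v\lambda^2/2+o(\lambda^2)$ as $\lambda\to0$ from one side. Comparing second-order terms gives $v\ge\mathbf{Var}[M_0]$. This is how [1] benchmarks concentration bounds.

By Corollary 1, the benchmark for a distribution-free $v$ is about $0.161/n$. The lower-tail argument of Berend and Kontorovich [8] achieves $v\approx0.260/n$, which is already below the benchmark $0.477/n$ proposed in [1].

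## III. Preliminaries

We repeatedly use that $x^je^{-x}$ is bounded on $[0,\infty)$ for each fixed $j\ge0$. In particular, $xe^{-x}\le1/e$ and $x^2e^{-x}\le4/e^2$.

We also need one expansion. Its proof carries a factorization used in [2] one order further.

**Lemma 1 (Poisson Approximation).** *Uniformly for $0\le x\le n$,*

$$\Big(1-\frac xn\Big)^n=e^{-x}\Big(1-\frac{x^2}{2n}\Big)+O(n^{-2}).$$

*Proof.* Put $u=x/n\in[0,1]$ and $\delta=1-(1-u)e^u=\int_0^ute^t\,dt$. Then $0\le\delta\le1$ and $\delta=u^2/2+O(u^3)$. Taylor's theorem gives $(1-\delta)^n=1-n\delta+O(n^2\delta^2)$. Hence

$$(1-u)^n=e^{-x}(1-\delta)^n=e^{-x}\Big(1-\frac{x^2}{2n}+O\Big(\frac{x^3+x^4}{n^2}\Big)\Big),$$

and $(x^3+x^4)e^{-x}$ is bounded. ∎

## IV. Proofs

### A. Proof of Theorem 1

As in [1], we start from the absolutely convergent expansion

$$\mathbf{Var}[M_0]=\sum_sp_s^2\,\mathbf{Var}[\xi_s]+\sum_{s\ne t}p_sp_t\,\mathbf{Cov}[\xi_s,\xi_t].\tag{6}$$

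With $q_s=(1-p_s)^n$, its terms are

$$\mathbf{Var}[\xi_s]=q_s(1-q_s),\qquad \mathbf{Cov}[\xi_s,\xi_t]=(1-p_s-p_t)^n-q_sq_t.$$

Write $a_s=x_se^{-x_s}$. By Lemma 1,

$$p_s\,|q_s-e^{-x_s}|\le \frac{x_s^3e^{-x_s}}{2n^2}+O(n^{-2})=O(n^{-2}).$$

Since $q\mapsto q(1-q)$ is 1-Lipschitz on $[0,1]$, it follows that

$$p_s\mathbf{Var}[\xi_s]=\frac{a_s(1-e^{-x_s})}{n}+O(n^{-2}).$$

For $s\ne t$, Lemma 1 applied at $x_s+x_t$, $x_s$ and $x_t$ gives

$$\mathbf{Cov}[\xi_s,\xi_t]=e^{-x_s-x_t}\,\frac{x_s^2+x_t^2-(x_s+x_t)^2}{2n}+O(n^{-2})=-\frac{a_sa_t}{n}+O(n^{-2}).$$

In (6) these errors carry the weights $p_s$ and $p_sp_t$, and each family of weights sums to at most 1. Therefore

$$n\mathbf{Var}[M_0]=\sum_sp_sa_s(1-e^{-x_s})-\sum_{s\ne t}p_sp_ta_sa_t+O(n^{-1}).$$

Including the terms $s=t$ turns the double sum into $(\sum_sp_sa_s)^2$. These terms total $n^{-1}\sum_sp_sx_s^3e^{-2x_s}=O(n^{-1})$, which proves the theorem. ∎

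### B. Proof of Theorem 2

The feasible set of (3) is closed. The objective is continuous, tends to $0$ uniformly in $w$ as $c\to\infty$, and is positive for $c=1$ and small $w>0$. So a maximizer exists, and every maximizer has $w,c>0$.

#### 1) Upper Bound

Fix any $p$, and let $h=\sum_sp_sx_se^{-x_s}>0$ be the sum that is squared in (2). Choose a symbol $s$ with probability $p_sx_se^{-x_s}/h$, and let $Y=x_s\in(0,n]$. Define

$$c=\mathbf E[Y],\qquad w=\frac{he^c}{c},\qquad\text{so that}\quad h=wce^{-c}.$$

For $j=1,2$ the function $e^x/x^j=\exp(x-j\log x)$ is convex on $(0,\infty)$, being the exponential of a convex function. Both choices of $\varphi$ are concave. Jensen's inequality therefore gives

$$\begin{aligned}
w&=h\,\frac{e^c}{c}\le h\,\mathbf E\Big[\frac{e^Y}{Y}\Big]=\sum_sp_s=1,\\[2pt]
\frac wc&=h\,\frac{e^c}{c^2}\le h\,\mathbf E\Big[\frac{e^Y}{Y^2}\Big]=\sum_s\frac1n\le b,\\[2pt]
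F_\varphi(p)&=h\,\mathbf E[\varphi(Y)]-h^2\le h\varphi(c)-h^2=\alpha(w,c).
\end{aligned}$$

The first two lines say that $(w,c)$ is feasible for (3); the second is needed only when $m<\infty$. The third line then gives $F_\varphi(p)\le\alpha$.

#### 2) Rounding

Now let $(w,c)$ be a maximizer of (3), and put $\kappa=wn/c$. The constraints give $0<\kappa\le m$, so $k\ge1$ and $|k-\kappa|\le1$. As in [2], we round the number of symbols while keeping their total mass fixed.

Each of the two sums in (2) has the form $\frac1n\sum_sf(x_s)$, with $f(x)=x^2e^{-x}\varphi(x)$ or $f(x)=x^2e^{-x}$. In both cases $f(0)=0$, and $f(x)$ and $xf'(x)$ are bounded on $[0,\infty)$.

The derivative of $t\mapsto tf(wn/t)$ is $f(x)-xf'(x)$ evaluated at $x=wn/t$, so it is $O(1)$ for all $t>0$. Hence, for the distribution $p^*$,

$$\frac1n\sum_sf(x_s)=\frac{kf(wn/k)+f(n(1-w))}{n}=\frac{\kappa f(c)+O(1)}{n}=\frac wc\,f(c)+O(n^{-1}).$$

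The two sums thus equal $wce^{-c}\varphi(c)$ and $wce^{-c}$, up to $O(n^{-1})$. Since $wce^{-c}\le1$, squaring the second preserves this error, and $F_\varphi(p^*)=\alpha+O(n^{-1})$.

This proves (4). The claims about the variance follow from (4) and Theorem 1. ∎

### C. Proof of Corollary 1

With $h=wce^{-c}$, the objective is $h\varphi(c)-h^2$. Suppose that a maximizer has $w<\min\{1,bc\}$. Increasing $c$ slightly with $h$ fixed then preserves feasibility and strictly increases the objective, which is impossible. So every maximizer has $w=\min\{1,bc\}$.

Let $g(c)=\alpha(1,c)=ce^{-c}\big(1-(1+c)e^{-c}\big)$. Then $g'(c)=e^{-2c}r(c)$, where

$$r(c)=(1-c)e^c+2c^2-1,\qquad r(0)=0,\qquad r'(c)=c(4-e^c).$$

Thus $r$ rises from $0$ and then decreases to $-\infty$, so it has exactly one positive root $c^*$. The function $g$ strictly increases before $c^*$ and strictly decreases after it.

For $b=\infty$ we have $w=1$, so $(1,c^*)$ is optimal. It remains optimal for every $b$ for which it is feasible, that is, for $b\ge1/c^*$. If $b<1/c^*$, then $g$ strictly decreases on $[1/b,\infty)$, so a maximizer has $c\le1/b$ and $w=bc$. ∎

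### D. Proof of Proposition 1

Put $\theta=\min\{1,2b\}$. The covariances in (6) are non-positive, because $0\le1-p_s-p_t\le(1-p_s)(1-p_t)$. Also $\mathbf{Var}[\xi_s]\le q_s\le e^{-x_s}$. Hence

$$n\mathbf{Var}[M_0]\le\sum_sp_sx_se^{-x_s}=\frac1n\sum_sx_s^2e^{-x_s}\le\min\Big\{\frac1e,\frac{4b}{e^2}\Big\}\le\frac\theta e<0.368\,\theta .$$

On the other hand, $(w,c)=(\theta,2)$ is feasible for (1). Since $\theta^2\le\theta$, we get

$$\alpha\ge4\theta\,(e^{-2}-e^{-4})>0.468\,\theta .$$

Subtracting and dividing by $n$ proves the claim, as $\theta/n=\min\{n,2m\}/n^2$. ∎

## V. Conclusion

The largest variance of the missing mass has the structure proposed in [1], once one factor $c$ in the objective is replaced by $1-e^{-c}$. The proof is short because of how the symbols are reweighted. Under the weights $p_sx_se^{-x_s}/h$, the total mass and the support size become averages of convex functions, and the positive term of the objective becomes an average of a concave one. Replacing $Y$ by its mean, with $h$ fixed, therefore respects both constraints and cannot lower the objective.
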